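# Subpolynomially many circular cones describe every three-dimensional polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration count of the full Nesterov–Todd step method for circular cone optimization is governed by the number of cones, whatever their dimensions and angles. We study how far an exact reformulation can reduce this number. Every polytope in $R^3$ given by $n$ inequalities, with arbitrary real coefficients, has a formulation with $\exp(O((\log n)^{4/5}))=n^{o(1)}$ circular cones of dimension at most $n+1$. In contrast, some polytopes in $R^5$ given by $n$ inequalities need $\Omega(n^{1/4}/\log^2 n)$ cones of any dimensions. The results concern numbers of cones and iterations, not arithmetic cost.

**Keywords:** circular cone, extended formulation, interior-point methods, slack matrix

## 1. Introduction

Since the work of Karmarkar [11], iteration bounds for interior-point methods (IPMs) have mostly been expressed through the number of constraints. For second-order cone optimization, Monteiro and Tsuchiya [17] obtained bounds in which each cone counts once, regardless of its dimension. Alzalg [1] described the Jordan algebra of the circular cone. Kheirfam [12] used it to carry the search direction of Darvay and Takács [4] over to circular cone optimization (CCO). His full Nesterov–Todd (NT) step algorithm reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt N\log(1/\varepsilon))$ iterations, where $N$ is the number of cones.

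This order is attained on every instance, because the barrier update is fixed. The count can therefore be improved for this algorithm only by describing the feasible set with fewer cones. Since large cones cost no more iterations than small ones, we ask how many are needed when their dimensions are unrestricted.

Earlier work mainly concerns linear and semidefinite formulations. Ben-Tal and Nemirovski [2] and Fiorini et al. [6] showed that a regular $n$-gon is a projection of a polytope with $O(\log n)$ facets. A generic $n$-gon needs $\Omega(\sqrt n)$ facets [6], or a semidefinite constraint of order $\Omega(n^{1/4})$ [8]. Shitov [20] proved the upper bound $O(n^{2/3})$ for all $n$-gons. Kwan et al. [13] obtained $O(\sqrt n)$ for polygons inscribed in a circle and for certain random polytopes; see [3] for a recent account. Scheiderer [19] proved that closed convex semialgebraic sets in the plane have second-order cone formulations, whereas Fawzi [5] proved that the $3\times3$ semidefinite cone has none; see also Saunderson [18]. We are not aware of an earlier $o(n)$ bound on the number of cones that holds for all three-dimensional polytopes with $n$ facets.

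Our main result is that $n^{o(1)}$ circular cones suffice for every such polytope. The formulation is exact, and nothing is assumed about symmetry, conditioning or the size of the coefficients. As a complement, we show that a power of $n$ can be necessary in dimension five.

The construction starts from the random-sampling decompositions used in range searching [10, 16]. The idea of letting rescaled blocks of a slack matrix share the same factors appears in [13]. The additional ingredient is a rank argument, used twice, which shows that only four levels of a decomposition can obstruct this sharing for a given point and term.

Section 2 relates formulations to matrix factorizations. Section 3 splits the slack matrix along a tree of simplices. Section 4 proves the two bounds and derives the iteration counts, and Section 5 lists open questions.

We write $t_+=\max(t,0)$, and $\mathbf 1\{\cdot\}$ denotes an indicator. Matrices are functions on a product $X\times Y$ and are multiplied entrywise. A *rectangle* is a subset $X'\times Y'$. Polytopes are assumed to have nonempty interior, and all implied constants are absolute.

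## 2. CCO formulations and related factorizations

The circular cone of dimension $q$ and angle $\theta\in(0,\pi/2)$ is
$$\mathcal Q^q_\theta=\{(x_0;\bar x)\in R\times R^{q-1}: x_0\ge\cot(\theta)\|\bar x\|\}.$$
For $q=1$ it is a half-line. A *formulation* of a set $P$ with $N$ cones expresses $P$ as an affine image of $\mathcal A\cap\mathcal Q$, where $\mathcal A$ is an affine space and $\mathcal Q$ is a product of $N$ circular cones. Let $N(P)$ be the least possible $N$. Rescaling $\bar x$ changes the angle, so we take $\theta=\pi/4$ throughout.

We use the following form of Kheirfam's result.

**Proposition 1** ([12]). *Suppose that a CCO problem with $N$ cones and its dual are strictly feasible. Start the algorithm of [12] on the central path, with update parameter $\gamma=1/(12\sqrt{2N})$. For $0<\varepsilon\le1/2$, it takes $\Theta(\sqrt N\log(1/\varepsilon))$ iterations to reduce the duality gap to $\varepsilon$ times its initial value.*

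The upper bound is [12, Theorem 1]. For the lower bound, the trace formula in the proof of [12, Lemma 4] shows that a full step with parameter $\mu$ leaves a gap of at least $N\mu$. Each iteration multiplies $\mu$ by $1-\gamma$.

For a nonnegative matrix $F$ on $X\times Y$, let $\operatorname{cr}(F)$ be the least $N$ such that
$$F(x,s)=\sum_{l=1}^N\langle a_l(x),b_l(s)\rangle,\qquad a_l(x),b_l(s)\in\mathcal Q^{q_l}_{\pi/4},$$
for some dimensions $q_l$. This quantity is subadditive. It does not increase when $F$ is extended by zero rows and columns, or multiplied by a nonnegative matrix of rank one. In particular, it can be estimated separately on the rectangles of a partition.

The *slack matrix* $S$ of a polytope $P=\{z:\ell_1(z)\ge0,\dots,\ell_n(z)\ge0\}$ has entries $\ell_j(z)$, with one row for each vertex $z$.

**Lemma 1** ([7]). *We have $N(P)=\operatorname{cr}(S)$, and the cones can be taken of dimension at most $n+1$.*

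*Proof.* A factorization with column vectors $b(j)\in\mathcal Q$ gives
$$P=\{z:\text{ there is } a\in\mathcal Q\text{ with }\ell_j(z)=\langle a,b(j)\rangle\text{ for all }j\},$$
and these equations determine $z$ as an affine function of $a$.

Conversely, the factorization theorem of [7] states that a formulation in which $\mathcal A$ meets the interior of $\mathcal Q$ gives a factorization of $S$ through $\mathcal Q$ and its dual cone, which is $\mathcal Q$. The interior condition is arranged by passing to a face of $\mathcal Q$. Such a face is isomorphic to a product of at most $N$ circular cones.

Finally, each $\bar a_l$ may be projected onto the span of the $n$ vectors $\bar b_l(j)$. $\square$

Let $\gamma_2(G)$ be the least value of $\max_x\|u(x)\|\max_s\|w(s)\|$ over all representations $G(x,s)=\langle u(x),w(s)\rangle$; see [15]. It is a norm, and tensor products give $\gamma_2(GG')\le\gamma_2(G)\gamma_2(G')$. The vectors $(1;u(x))$ and $(1;w(s))$ show that
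$$\gamma_2(G)\le1\quad\Longrightarrow\quad\operatorname{cr}(1+G)\le1.\tag{1}$$
An *equality matrix* has the form $D(x,s)=\mathbf 1\{f(x)=f'(s)\}$. It satisfies $\gamma_2(D)\le1$.

The next lemma allows small errors to be corrected exactly.

**Lemma 2.** *Let $|Y|\le n$ and $L=2+\log_2n$. Let $R$ be a sum of $16$ nonnegative matrices of rank at most one, let $E$ have rank at most one, and let $D$ be an equality matrix. If $|DE|\le R/(32L^{16})$ entrywise, then $\operatorname{cr}(R+DE)\le16$.*

*Proof.* Let $U$ have rank at most one and let $t>0$. For a suitable order of the columns, each row of $\mathbf 1\{|U|\le t\}$ is the indicator of an initial segment. Such a segment is a disjoint union of at most $L-1$ dyadic intervals, and each column lies in at most $L-1$ dyadic intervals. Hence $\gamma_2(\mathbf 1\{|U|\le t\})\le L-1$. The identity
$$|U|\,\mathbf 1\{|U|\le\tau\}=\tau\mathbf 1\{|U|\le\tau\}-\int_0^\tau\mathbf 1\{|U|\le t\}\,dt$$
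then gives $\gamma_2(U\mathbf 1\{|U|\le\tau\})\le2\tau L$, since the signs of $U$ factor over rows and columns.

Write $R=\sum_{l=1}^{16}R_l$ and put $\tau=1/(2L^{16})$. Define $I_l=\mathbf 1\{R_l>0,\ |E|\le\tau R_l\}$ and
$$G_l=D\,I_l\,\frac{E}{R_l}\prod_{l'<l}(1-I_{l'}),$$
with $G_l=0$ where $R_l=0$. The support of $R_l$ is a rectangle, on which $E/R_l$ has rank at most one. Thus $\gamma_2(G_l)\le2\tau L^{16}=1$. Wherever $DE\ne0$, some $I_l$ equals one. Therefore $R+DE=\sum_lR_l(1+G_l)$, and (1) applies. $\square$

## 3. Hierarchical splitting of the slack matrix

Let $P\subset R^3$ be given by $n$ inequalities, with $n$ large. We identify a point $z$ with $(1;z)\in R^4$, and an inequality with a linear functional on $R^4$. The slack matrix then has entries $s(x)$. Put
$$K=\lceil(\log n)^{1/5}\rceil .$$
The word *few* will mean at most $2^{O(K^4)}$. A matrix is *simple* if its index set can be partitioned into few rectangles, on each of which it has rank at most one. A bounded number of simple matrices have a common partition of this kind, and their product is simple.

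### 3.1. Hierarchies

The *nodes* are the words of length at most $K$ over an alphabet $\{1,\dots,B\}$. We write $T^-$ for the parent of a node $T$, and $Ta$ for its child with last letter $a$.

A *hierarchy* on a rectangle $X\times Y$ assigns four vectors $v_{T,1},\dots,v_{T,4}\in R^4$ to every node. They may be dependent or zero, and they generate a cone $C_T$. It also assigns an *address*, a word of length $K$, to every row and column. We write $x|i$ for the prefix of length $i$ of the address of $x$, and $x[i]$ for its $i$th letter. The same notation is used for columns and nodes. We require:

- **(H1)** $v_{T,r}=\sum_{r'}c_{T,r,r'}v_{T^-,r'}$ with specified coefficients $c_{T,r,r'}\ge0$.
- **(H2)** $x\in C_{x|K}$ for every row $x$.
- **(H3)** A column $s$ is nonnegative on $C_T$ unless $T$ is a prefix of its address.
- **(H4)**  No row has the same address as a column.

Let $\kappa(x,s)\in\{1,\dots,K\}$ be the first position at which the addresses of $x$ and $s$ differ. Then $s$ is nonnegative on $C_{x|i}$ for all $i\ge\kappa(x,s)$.

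The following lemma is the only place where dimension three is essential.

**Lemma 3.** *The index set of the slack matrix can be partitioned into few rectangles, each having a hierarchy with $B=2^{O(K^4)}$.*

*Proof.* Put $b=8n^{1/K}$. A functional *cuts* a simplex if it is negative at one of its vertices.

Consider a simplex $\Delta$ in $R^3$ and $m\le n$ of our functionals. By the $\varepsilon$-net theorem [10], there is a subset of $O(b\log n)$ of them such that any point satisfying this subset violates at most $m/b$ of the $m$ inequalities. Intersect $\Delta$ with the corresponding half-spaces. The resulting polytope has dimension at most three, so it has a triangulation into fewer than $B$ simplices, where $B=O(b\log n)$. These simplices cover $P\cap\Delta$, and each is cut by at most $4m/b$ of the functionals.

At least half of the functionals therefore cut at most $t=8B/b=O(\log n)$ simplices. Color the simplices at random with $\lceil t^2\rceil$ colors. Each of these functionals cuts no two simplices of the same color with probability at least $1/2$. Hence some coloring has this property for at least $m/4$ functionals.

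Set those functionals aside and repeat with the others. After $O(\log n)$ rounds, each functional has been assigned to a round in which it cuts at most one simplex of each color. A round with no functionals left uses the single simplex $\Delta$.

We now build the hierarchies level by level, starting from a tetrahedron containing $P$. The vectors of a node are the vertices of its simplex, padded with zeros. Suppose that a rectangle has been given nodes and addresses up to length $i$.

1. At each nonzero node of length $i$, apply the procedure above to the columns addressed to it.
2. Split the columns of the rectangle by the number of their round. Columns at zero nodes go with round one.
3. For each round, assign every row to a simplex of that round, in its own node, that contains it. Split the rows by the color of this simplex.

This gives $O(\log^3n)$ subrectangles. In the one belonging to a given round and color, the children of a node are its simplices of that round and color. The remaining children, of which there is at least one, have zero vectors. A row goes to its assigned simplex. A column goes to the child that it cuts, or to a zero child if it cuts none.

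Properties (H1)–(H3) are preserved. A nonzero node of length $i$ receives at most $n(4/b)^i$ columns, which is less than one for $i=K$. Thus columns end at zero nodes and rows end at nonzero nodes, which gives (H4). Finally, $\log B=O(K^4)$, and the number of rectangles is $(\log n)^{O(K)}$. $\square$

From now on we fix one such rectangle $X\times Y$ and its hierarchy.

### 3.2. Scaling

A *combination at $T$* is a coefficient vector $c\in R^4$. Its *value* is $g=\sum_rc_rv_{T,r}$, and its *envelope* is $h=\sum_r|c_r|v_{T,r}$. Note that $h\pm g\in C_T$. Substitution of (H1) rewrites a combination at any ancestor $T'$ of $T$. The value is unchanged, and the new envelope $h'$ satisfies $h-h'\in C_{T'}$.

The next lemma lets all nodes of one length share a single matrix of rank one. Put $M=(160K)^4$.

**Lemma 4.** *Fix $0\le k\le K$. At each node $U$ of length $k$, let a combination with value $g_U$ and envelope $h_U$ be given. Then $Y$ splits into few classes, for each of which there are numbers $w(U),\beta(s)\ge0$ with*
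$$w(U)\beta(s)=|s(g_U)|\ \text{ if }U=s|k,\qquad w(U)\beta(s)\le M\,s(h_U)\ \text{ otherwise}.$$

*Proof.* Let $V_d$ be the span of the unit vectors $e_1,\dots,e_d$. We prove by induction on $d$ that, if all $g_U$ lie in $V_d$, the statement holds with $(160K)^d$ in place of $M$ and with $(2^{O(K)}B^5)^d$ classes. For $d=0$, take $w=\beta=0$.

We may split the nodes into groups and treat the groups separately. A column $s$ goes with the group of $s|k$, and $w=0$ outside the group. The nodes with $g_U\in V_{d-1}$ are covered by induction. For the others, rescale the combinations so that $g_U\in e_d+V_{d-1}$.

*Step 1: vectors at the ancestors.* Rewrite the combination of $U$ at a proper ancestor $T$, and call its coefficients $c$. Consider all $c'$ that vanish where $c$ does and have value in $e_d+V_{d-1}$. Minimize $\sum_{c_r\ne0}|c'_r|/|c_r|$ over them, and choose a minimizer of minimal support.

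The minimum is at most four, so $|c'_r|\le4|c_r|$. The vectors $v_{T,r}$ on the support of $c'$ are independent modulo $V_{d-1}$. Otherwise we could move along a dependence, with constant objective value, until a coordinate vanished. Hence $c'$ is determined by $T$ and its support.

Group the nodes $U$ by the supports chosen at all their ancestors, giving at most $16^K$ groups. Within a group, the value and envelope of $c'$ depend only on $T$; call them $g_T$ and $h_T$. We have $4h_U-h_T\in C_T$. Thus, if $s|i\ne U|i$, then
$$|s(g_{U|i'})|\le s(h_{U|i'})\le4s(h_U)\qquad(i\le i'\le k).\tag{2}$$

For a column $s$ of the group, put $t=s(g_{s|k})$. If $t=0$, set $\beta(s)=0$. Otherwise, let $m$ be the largest index in $\{1,\dots,k\}$ with
$$|s(g_{s|m}-g_{s|(m-1)})|>|t|/(20K),\tag{3}$$
and let $m=0$ if there is none. Then $|s(g_{s|i})-t|\le|t|/20$ for $m\le i\le k$. Split the columns according to $m$, and fix $m$.

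*Step 2: critical levels.* Call $i\in\{m+1,\dots,k\}$ *critical* for $U$ if some linear functional $f$ satisfies
$$|f(g_{U|i'})-1|\le\tfrac1{20}\quad(m\le i'<i),\qquad|f(g_{U|i'})|\le\tfrac1{20}\quad(i\le i'\le k).$$
At most four levels are critical. Indeed, suppose that $i_1<\dots<i_5$ are critical, with functionals $f_1,\dots,f_5$. The matrix with entries $f_a(g_{U|(i_b-1)}-g_{U|i_b})$ is entrywise within $1/10$ of the identity. It is therefore nonsingular, although its rank is at most four.

Split the group further by the set of critical levels, by the letters at these levels, and by the letter at level $m$ if $m\ge1$. This gives at most $2^KB^5$ subgroups.

Let $U$ and $s|k$ be different nodes of one subgroup, first differing at position $i$. Then $i\ne m$. If $i>m$, then $i$ is not critical. The functional $s/t$ satisfies the first condition of criticality, so it violates the second. By (2),
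$$|t|\le80\,s(h_U)\qquad\text{if }i>m.\tag{4}$$

*Step 3: the weights.* If $m=0$, take $w=1$ on the subgroup and $\beta(s)=|t|$.

Let $m\ge1$, and let $a$ be the common letter at level $m$. At each ancestor $T$ of length $m-1$ of the subgroup, form the difference of the combinations chosen at $Ta$ and at $T$. Its value is $g'_T=g_{Ta}-g_T\in V_{d-1}$, and its envelope satisfies $h_{Ta}+h_T-h'_T\in C_T$. Use the zero combination at the other nodes of length $m-1$.

Induction gives classes and weights $w',\beta'$ for these combinations. On the subgroup, put
$$w(U)=w'(U|(m-1)),\qquad\beta(s)=\beta'(s)\,\frac{|t|}{|s(g'_{s|(m-1)})|}\le20K\beta'(s),$$
where the inequality is (3). If $U$ and $s$ agree up to position $m-1$, then $w(U)\beta(s)=|t|$. This is the required value when $U=s|k$, and it is bounded by (4) otherwise. In the remaining case, $T=U|(m-1)$ is not a prefix of the address of $s$. Then (2) gives
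$$w(U)\beta(s)\le20K(160K)^{d-1}s(h'_T)\le(160K)^d\,s(h_U).\qquad\square$$

### 3.3. The generic splitting

Define
$$Z=4^{K+2}+16K,\qquad\Gamma=32ZML^{16},\qquad\delta_i=\Gamma^{-i},\qquad\delta=\delta_K,\qquad\eta=\delta/\Gamma,$$
where $L=2+\log_2n$. Note that $\Gamma=2^{O(K)}$. For a node $T$ of length $i\ge1$, put
$$\Pi_{T,r}(s)=\sum_{r'}c_{T,r,r'}\,s(v_{T^-,r'})_+\ \ge\ s(v_{T,r})_+,$$
$$\rho_{T,r}(s)=\min\{s(v_{T,r})_+,\ \delta_i\Pi_{T,r}(s)\},\qquad\psi_{T,r}(s)=\Big(\frac{s(v_{T,r})}{\Pi_{T,r}(s)}-\delta_i\Big)_+ ,$$
with $\psi_{T,r}(s)=0$ if the denominator vanishes. At the root, put $\rho_{T,r}(s)=s(v_{T,r})_+$. For $i\ge1$ we have $0\le\psi_{T,r}\le1$ and
$$s(v_{T,r})_+=\rho_{T,r}(s)+\psi_{T,r}(s)\Pi_{T,r}(s),\qquad\rho_{T,r}(s)\ge\delta_i\,s(v_{T,r})_+.\tag{5}$$
Thus a part $\rho$ of the slack stays at $T$, and the rest is passed to the parent.

For each row, fix a representation $x=\sum_r\mu_{K,r}(x)v_{x|K,r}$ with nonnegative coefficients. A *route* with *origin* $j\in\{0,\dots,K\}$ is a sequence $\pi=(r_j,\dots,r_K)$ of indices in $\{1,2,3,4\}$. There are fewer than $4^{K+2}$ routes. Put
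$$\lambda_\pi(x)=\mu_{K,r_K}(x)\prod_{i=j+1}^Kc_{x|i,r_i,r_{i-1}}.$$
Let $\mu_{j,r}(x)$ be the sum of $\lambda_\pi(x)$ over the routes with origin $j$ and $r_j=r$. By (H1), $x=\sum_r\mu_{j,r}(x)v_{x|j,r}$ for every $j$.

Let $k=\kappa(x,s)$. Then $s(v_{x|k,r})\ge0$ for all $r$, and repeated use of (5) gives
$$s(x)=\sum_r\mu_{k,r}(x)\rho_{x|k,r}(s)+\sum_{\pi\text{ with origin }j<k}F_\pi(x,s),\tag{6}$$
where
$$F_\pi(x,s)=\lambda_\pi(x)\,\rho_{s|j,r_j}(s)\prod_{i=j+1}^k\psi_{x|i,r_i}(s).$$
By (5), the first sum in (6) is at least $\delta_ks(x)$.

**Lemma 5.** *For every $0\le j\le K$ and every $r$, there is a sum $H_{j,r}$ of four nonnegative simple matrices such that*
$$H_{j,r}(x,s)=\rho_{x|j,r}(s)\ \text{ if }\kappa(x,s)\ge j,\qquad H_{j,r}(x,s)\le M\delta_j\,s(v_{x|j,r})\ \text{ if }\kappa(x,s)<j.$$

*Proof.* For $j=0$, the required matrix depends only on $s$. Let $j\ge1$. For each $r'$, apply Lemma 4 at length $j-1$ with $g_U=h_U=v_{U,r'}$. Call the weights $w_{r'},\beta_{r'}$, where $w_{r'}$ depends on the class of the column. Replace $\beta_{r'}(s)$ by zero when $s(v_{s|(j-1),r'})<0$.

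Let $T$ be the child of $s|(j-1)$ with last letter $x[j]$. Put $\omega=\rho_{T,r}(s)/\Pi_{T,r}(s)\le\delta_j$, with $0/0=0$, and define
$$H_{j,r}(x,s)=\omega\sum_{r'}c_{x|j,r,r'}\,w_{r'}(x|(j-1))\,\beta_{r'}(s).$$
Each summand has rank at most one once $x[j]$ and the class of $s$ are fixed.

If $\kappa(x,s)\ge j$, then $T=x|j$ and the sum equals $\Pi_{T,r}(s)$. Otherwise, Lemma 4 and (H1) bound the sum by $Ms(v_{x|j,r})$. $\square$

## 4. Analysis of the formulation

The last factor $\psi_{x|k,r_k}(s)$ of $F_\pi$ depends on the letter with which $x$ leaves the address of $s$. Fixing the letters of $x$ at all levels would take too many rectangles. We show that five letters suffice, up to a small error.

**Lemma 6.** *Let $\pi$ be a route with origin $j$. There are a partition of $X\times Y$ into few rectangles and functions $\hat\psi_{j+1},\dots,\hat\psi_K:X\times Y\to[0,1]$, depending only on $s$ within each rectangle, such that*
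$$\Big|F_\pi(x,s)-\lambda_\pi(x)\rho_{s|j,r_j}(s)\prod_{i=j+1}^k\hat\psi_i(x,s)\Big|\le\eta\,s(x)\qquad\text{whenever }k=\kappa(x,s)>j.$$

*Proof.* We may assume $j<K$. Rows with $\lambda_\pi(x)=0$ and columns with $s(v_{s|j,r_j})\le0$ need no treatment. By homogeneity, normalize the other columns so that $s(v_{s|j,r_j})=1$. Then $\rho_{s|j,r_j}(s)\le1$. Put $\sigma=s(x)/\lambda_\pi(x)$. It suffices to approximate the product of the factors $\psi$ within $\eta\sigma$.

*Step 1: normalized vectors.* For a node $T$ of length $i\ge j$, let $q_T=\prod_{l=j+1}^ic_{T|l,r_l,r_{l-1}}$. Call $T$ *live* if $q_T>0$. All the nodes $x|i$ with $i\ge j$ are live. For live $T$, put $p_T=v_{T,r_i}/q_T$. If $i>j$, also put
$$p_{T,r}=c_{T,r_i,r}\,v_{T^-,r}/q_T,\qquad y_T(s)=(s(p_{T,r}))_{r=1}^4 .$$
Then $p_T=\sum_rp_{T,r}$ and $p_{T,r_{i-1}}=p_{T^-}$. Moreover, $\psi_{T,r_i}(s)=\Psi_i(y_T(s))$, where
$$\Psi_i(y)=\Big(\frac{\sum_ry_r}{\sum_r(y_r)_+}-\delta_i\Big)_+ .$$

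Let $k=\kappa(x,s)>j$. Since $x-\lambda_\pi(x)p_{x|i}\in C_{x|i}$, property (H3) gives
$$0\le s(p_{x|k})\le\sigma,\qquad0\le s(p_{x|i,r})\le\sigma\quad(i>k).\tag{7}$$
Write $\psi_i=\psi_{x|i,r_i}(s)$, and let $\Pi_i$ be the sum of the positive coordinates of $y_{x|i}(s)$. The definitions give
$$s(p_{x|(i-1)})_+\le\Pi_i,\qquad\psi_i\Pi_i\le s(p_{x|i})_+,\qquad\psi_i>0\ \Rightarrow\ s(p_{x|i})\ge\delta\,\Pi_i .\tag{8}$$

*Step 2: the partition.* Put
$$\xi=\eta\delta^K/8,\qquad\tau=\xi\eta/20,\qquad\zeta=\xi\tau^4/10 .$$
For a column $s$, let $m$ be the least $i>j$ such that $s|i$ is not live or $\|y_{s|i}(s)\|_\infty>1/\eta$. Let $m=K$ if there is no such $i$. For $j<i<m$, round the coordinates of $y_{s|i}(s)$ toward zero to multiples of $\zeta$, and call the result $\bar y_i$.

The *status* of $s$ consists of $m$ and the vectors $\bar y_i$. Since $\log(1/\zeta)=O(K^3)$, the number of statuses is at most $K(3/(\eta\zeta))^{4K}=2^{O(K^4)}$.

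Fix a status and a row $x$. Call a level $i$ with $j<i<m$ *critical* if some column $s$ of this status satisfies
$$\kappa(x,s)=i,\qquad\sigma\le1/\eta,\qquad\|y_{x|i}(s)-y_{s|i}(s)\|_\infty>\xi .$$
We claim that at most four levels are critical. Suppose that $i_1<\dots<i_5$ are critical. Let $s_b$ be a column witnessing $i_b$, and let $r(b)$ be a coordinate in which the difference exceeds $\xi$. Put
$$z_b=p_{x|i_b,r(b)}-\bar y_{i_b,r(b)}\,p_{x|j}.$$
We have $s_a(p_{x|j})=1$ for all $a$, and hence:

- If $b<a$, then $x|i_b=s_a|i_b$, so $|s_a(z_b)|\le\zeta$.
- If $b=a$, then $|s_a(z_b)|>\xi-\zeta\ge\xi/2$.
- If $b>a$, then (7) gives $|s_a(z_b)|\le2/\eta$.

The off-diagonal entries of the matrix $(\tau^{b-a}s_a(z_b))$ are therefore at most $\xi/10$ in absolute value. This $5\times5$ matrix is strictly diagonally dominant, although its rank is at most four. The claim follows.

For each status, split the rows by their set $J$ of critical levels and by their letters at the levels in $J\cup\{m\}$. This gives few rectangles. Define $\hat\psi_i$ as follows:

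- For $i\in J\cup\{m\}$, let $\hat\psi_i=\psi_{T,r_i}(s)$, where $T$ is the child of $s|(i-1)$ with last letter $x[i]$.
- For the other levels $i<m$, let $\hat\psi_i=\psi_{s|i,r_i}(s)$.
- For $i>m$, let $\hat\psi_i=0$.

*Step 3: the error.* Let $k=\kappa(x,s)>j$. We have $\hat\psi_i=\psi_i$ whenever $i<k$ and $i\le m$. If $k\in J\cup\{m\}$, then also $\hat\psi_k=\psi_k$, and there is no error. Two cases remain.

Suppose that $k>m$. The approximate product is zero. The node $s|m=x|m$ is live and $m<K$, so $\|y_{x|m}(s)\|_\infty>1/\eta$. If $\psi_m=0$, the true product is zero as well. Otherwise the coordinates of $y_{x|m}(s)$ have positive sum, so $\Pi_m>1/\eta$. By (7) and (8), $\Pi_m\psi_m\cdots\psi_k\le\sigma$. Hence the true product is at most $\eta\sigma$.

Suppose that $k<m$ and $k\notin J$. The error is
$$\phi\,|\Psi_k(y)-\Psi_k(y')|,\qquad\text{where }\phi=\psi_{j+1}\cdots\psi_{k-1},\quad y=y_{x|k}(s),\quad y'=y_{s|k}(s).$$
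It is at most one, so we may assume $\sigma\le1/\eta$. Since $k$ is not critical, $\|y-y'\|_1\le4\xi$. We may also assume that $\phi>0$ and that $\Psi_k(y)$ or $\Psi_k(y')$ is positive.

The coordinate $r_{k-1}$ of both $y$ and $y'$ equals $u=s(p_{x|(k-1)})$. By (8), $u\ge\phi$ and $u\ge\delta^{K-1}$. In terms of the total positive part $\Pi$ and the total negative part $\nu$ of its argument, $\Psi_k=(1-\delta_k-\nu/\Pi)_+$. This function is $1/u$-Lipschitz in the $\ell_1$ norm on the region $\Pi\ge u$, $\nu\ge0$. The error is therefore at most $4\xi=\eta\delta^K/2$.

On the other hand, the coordinates of $y$ or of $y'$ sum to at least $\delta u\ge\delta^K$. By (7), $\sigma\ge\sum_ry_r\ge\delta^K-4\xi\ge\delta^K/2$. Thus the error is at most $\eta\sigma$. $\square$

We can now assemble an exact factorization.

**Lemma 7.** *The matrix $S(x,s)=s(x)$ on $X\times Y$ satisfies $\operatorname{cr}(S)=2^{O(K^4)}$.*

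*Proof.* Let $D_i=\mathbf 1\{\kappa(x,s)\ge i\}=\mathbf 1\{x|(i-1)=s|(i-1)\}$, which is an equality matrix. For a route $\pi$ with origin $j$, and for $1\le k\le K$, define
$$\hat F_\pi=\mathbf 1\{x[j]=s[j]\}\,\lambda_\pi(x)\,H_{j,r_j}\prod_{i=j+1}^{\kappa(x,s)}\hat\psi_i,\qquad R_k=\mathbf 1\{x[k]\ne s[k]\}\sum_r\mu_{k,r}(x)H_{k,r}.$$
Here the first indicator is omitted for $j=0$, and an empty product equals one. The indicators are simple, so $R_k$ is a sum of $16$ nonnegative simple matrices.

*The matrices $\hat F_\pi$.* On a rectangle of Lemma 6, put $d_i=\hat\psi_{j+1}\cdots\hat\psi_{i-1}(1-\hat\psi_i)\ge0$. This is a function of $s$ alone, and
$$\prod_{i=j+1}^{\kappa(x,s)}\hat\psi_i=\hat\psi_{j+1}\cdots\hat\psi_K+\sum_{i=j+1}^Kd_i\,(1-D_i).$$
By (1), the right-hand side needs at most $K+1$ cones. The remaining factor of $\hat F_\pi$ is a sum of four nonnegative simple matrices. Hence $\operatorname{cr}(\hat F_\pi)=2^{O(K^4)}$.

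*The remainder.* Consider the pairs with $\kappa(x,s)=k$. On these pairs, $R_j=0$ for $j<k$, and $\hat F_\pi=0$ for routes with origin $k$. Also, $R_k$ equals the first sum in (6), so $R_k\ge\delta_ks(x)$. For $j>k$, the matrix $R_j$ and the matrices $\hat F_\pi$ with origin $j$ add up to $\sum_r\mu_{j,r}H_{j,r}$. Therefore (6) gives
$$S-\sum_\pi\hat F_\pi-\sum_{j=1}^KR_j=\sum_{\pi\text{ with origin}<k}(F_\pi-\hat F_\pi)-\sum_{j>k}\sum_r\mu_{j,r}H_{j,r}\tag{9}$$
on these pairs.

Fix $x[k]$ and a rectangle of Lemma 6. On the pairs under consideration, $F_\pi-\hat F_\pi$ is then $\lambda_\pi(x)$ times a function of $s$. Thus it agrees there with a simple matrix, and by Lemma 6 its absolute value is at most $\eta s(x)\le R_k/\Gamma$.

For each $j>k$, the inner sum in the last term of (9) consists of $16$ nonnegative simple matrices. By Lemma 5, their total is at most $M\delta_js(x)\le MR_k/\Gamma$.

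So the right-hand side of (9) has at most $Z$ terms, each of absolute value at most $R_k/(32ZL^{16})$. Multiply each term by $\mathbf 1\{x[k]\ne s[k]\}$, and pad with zero terms. Since $\mathbf 1\{\kappa=k\}=D_k\mathbf 1\{x[k]\ne s[k]\}$, we obtain simple matrices $E_{k,z}$ such that, on all of $X\times Y$,
$$S=\sum_\pi\hat F_\pi+\sum_{k=1}^K\sum_{z=1}^Z\Big(\frac{R_k}Z+D_kE_{k,z}\Big),\qquad|D_kE_{k,z}|\le\frac{R_k/Z}{32L^{16}}.$$
For each $k$ and $z$, take a common partition for $E_{k,z}$ and the $16$ summands of $R_k$. Lemma 2 applies on each of its few rectangles. Summing the resulting bounds proves the lemma. $\square$

We arrive at the main result.

**Theorem 1.** *Every polytope in $R^3$ given by $n$ linear inequalities has an exact formulation with at most*
$$\exp\big(O((\log n)^{4/5})\big)$$
*circular cones, each of dimension at most $n+1$.*

*Proof.* For bounded $n$, use $n$ half-lines. Otherwise, apply Lemma 7 to each rectangle of Lemma 3 and add the factorizations. The result follows from Lemma 1, since $K^4=O((\log n)^{4/5})$. $\square$

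The cones in Theorem 1 cannot all be small. Formulations of total dimension $q$ form finitely many semialgebraic families with $O(q^2)$ parameters, whereas prisms over $n$-gons depend on at least $2n$ parameters. The counting argument of [6, 8] therefore gives $q=\Omega(\sqrt n)$ for a generic prism.

The next theorem shows that Theorem 1 does not extend to every fixed dimension. Its example approximates the set studied by Fawzi [5]. The use of Fourier decay against a matrix of constant rank is in the spirit of Hatami et al. [9].

**Theorem 2.** *For every sufficiently large $n$, there is a polytope $P\subset R^5$ given by $n$ inequalities with $N(P)=\Omega(n^{1/4}/\log^2n)$.*

*Proof.* Choose unit vectors $y_1,\dots,y_n\in R^3$ such that every unit vector is within angle $\alpha_0$ of one of them, where $n^{-1/2}\le\alpha_0=O(n^{-1/2})$. Let $P$ be the set of symmetric $3\times3$ matrices $W$ of trace one with $y_i^TWy_i\ge0$ for all $i$. Put $\tau=2\alpha_0^2$.

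Suppose that $W\in P$ has smallest eigenvalue $-t<0$. Its largest eigenvalue is at most $1+2t$. Testing with the $y_i$ closest to the corresponding eigenvector gives $t(1-3\sin^2\alpha_0)\le\sin^2\alpha_0$, so $t\le\tau$. Hence $P$ is a five-dimensional polytope, and $0\le y^TWy+\tau\le2$ on $P$ for all unit vectors $y$.

Let $N=N(P)\le n$. By Farkas' lemma, each function $y^TWy+\tau$ is a nonnegative combination of the defining inequalities. Lemma 1 thus gives
$$y^TWy+\tau=\sum_{l=1}^N\langle a_l(W),b_l(y)\rangle$$
at the vertices $W$, of which there are at most $n^5$.

We may assume that $\sum_Wa_l(W)=(1;0)$ for each $l$. If this sum is an interior point, apply an automorphism of the cone. Otherwise all $a_l(W)$ lie on one ray, and the cone can be replaced by a half-line. The first coordinates of $a_l$ and $b_l$ are then at most $1$ and $2n^5$, respectively.

For each unit vector $x$, write $xx^T$ as a convex combination of vertices. All choices can be made measurably by using triangulations. We obtain
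$$(x^Ty)^2+\tau=\sum_{l=1}^N\alpha_l(x)\beta_l(y)\big(1-\langle u_l(x),w_l(y)\rangle\big),$$
with $0\le\alpha_l\le1$, $0\le\beta_l\le2n^5$ and $\|u_l\|,\|w_l\|\le1$.

Discard the $l$th term wherever $\alpha_l$ or $\beta_l$ is below $n^{-8}$. This loses at most $4n^{-2}\le\tau$ in total. Round the remaining values of $\alpha_l$ and $\beta_l$ down to powers of two. We get $O(N\log^2n)$ functions $f$, each equal to a positive constant times $1-\langle u_l,w_l\rangle$ on a rectangle and to zero elsewhere, with
$$\tfrac14(x^Ty)^2\le\sum f\le(x^Ty)^2+\tau .$$
Put $\Phi=\sum(1-e^{-f/(10\tau)})$ and $t_0=\sqrt{10\tau}$. Then $\Phi\le1/10$ when $x^Ty=0$, and $\Phi\ge1-e^{-1/4}>1/5$ when $x^Ty=t_0$.

Let $\mathbb E_t$ denote the rotation-invariant average over pairs of unit vectors with $x^Ty=t$. By the Funk–Hecke formula, the corresponding operator on $L^2$ of the sphere has eigenvalues $P_\ell(t)$, where $P_\ell$ is the Legendre polynomial.

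For $|t|\le1/2$ and $\ell\ge1$, we have $|P_\ell(t)|=O(\ell^{-1/2})$ [21, Theorem 7.3.3]. The identity $(1-t^2)P'_\ell=\ell(P_{\ell-1}-tP_\ell)$ then gives $|P'_\ell(t)|=O(\ell^{1/2})$. Consequently,
$$\sup_\ell|P_\ell(t_0)-P_\ell(0)|=O(\sqrt{t_0})=O(n^{-1/4}).$$
It follows that $|(\mathbb E_{t_0}-\mathbb E_0)\langle U(x),V(y)\rangle|=O(n^{-1/4})$ for all measurable maps $U,V$ into a Euclidean unit ball.

On its rectangle, each summand of $\Phi$ has the form
$$1-\sum_{m\ge0}e^{-c}\frac{c^m}{m!}\langle u_l^{\otimes m},w_l^{\otimes m}\rangle$$
for some $c>0$. The estimate applies to each of these terms, with the maps extended by zero. Therefore
$$\tfrac1{10}\le(\mathbb E_{t_0}-\mathbb E_0)\Phi=O(Nn^{-1/4}\log^2n).\qquad\square$$

**Corollary 1.** *Run the algorithm of [12] as in Proposition 1.*

*(i) Consider a feasible linear optimization problem with constraints $Az=b$ and $z^i\in P_i$ for $i=1,\dots,m$. Here $z=(z^1;\dots;z^m)$, and each $P_i\subset R^3$ is a polytope given by at most $n$ inequalities. The problem has an exact CCO formulation on which the algorithm takes at most $\sqrt m\,\exp(O((\log n)^{4/5}))\log(1/\varepsilon)$ iterations.*

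*(ii) Consider linear optimization over the polytope of Theorem 2. On every primal and dual strictly feasible formulation, the algorithm takes $\Omega\big(n^{1/8}\log(1/\varepsilon)/\log n\big)$ iterations.*

*Proof.* Part (ii) follows from Theorem 2 and Proposition 1.

For (i), apply Theorem 1 to each $P_i$. Add a variable $t\ge0$ and the equation $t+\sum_jx^j_0=C$, with $C$ so large that every vertex of the feasible set keeps a preimage. Pass to the smallest face of the product cone that contains the new feasible set. The primal problem is now strictly feasible. So is the dual, because the left-hand side of the added equation is positive on all nonzero points of the cone.

Write each half-line as a two-dimensional cone with $\bar x=0$, and remove redundant equations. Proposition 1 now applies. $\square$

## 5. Conclusion

Because its iteration count ignores the dimensions of the cones, the full NT step algorithm of [12] can gain a great deal from reformulation. For problems built from $m$ three-variable blocks with $n$ inequalities each, the factor $\sqrt{mn}$ drops to $\sqrt m\,n^{o(1)}$. For five-variable blocks, a power of $n$ can be unavoidable.

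These statements count iterations of one fixed algorithm from a central starting point. We make no claim about the cost of an iteration or of initialization, or about the bit size of the new formulation. Other barriers can reduce the dependence on the number of inequalities by different means [14].

We do not know whether a polylogarithmic number of cones suffices in dimension three, or whether $n^{o(1)}$ cones suffice in dimension four. Sublinear linear formulations of all three-dimensional polytopes also do not follow from our proof, which relies on cones of large dimension.

## References

[1] Alzalg, B. (2017). The Jordan algebraic structure of the circular cone. *Operators and Matrices*, 11(1), 1–21.

[2] Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 193–205.

[3] Black, A. E., Hertrich, C., Kober, S. and Loho, G. (2026). Two linear programs are better than one. arXiv:2610.15909.

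[4] Darvay, Z. and Takács, P. R. (2018). New method for determining search directions for interior-point algorithms in linear optimization. *Optimization Letters*, 12(5), 1099–1116.

[5] Fawzi, H. (2019). On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175, 109–118.

[6] Fiorini, S., Rothvoß, T. and Tiwary, H. R. (2012). Extended formulations for polygons. *Discrete & Computational Geometry*, 48(3), 658–668.

[7] Gouveia, J., Parrilo, P. A. and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2), 248–264.

[8] Gouveia, J., Robinson, R. Z. and Thomas, R. R. (2015). Worst-case results for positive semidefinite rank. *Mathematical Programming*, 153, 201–212.

[9] Hatami, H., Hosseini, K. and Lovett, S. (2020). Sign rank vs discrepancy. *Proceedings of the 35th Computational Complexity Conference*.

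[10] Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 127–151.

[11] Karmarkar, N. K. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica*, 4(4), 373–395.

[12] Kheirfam, B. (2019). A new full-NT step interior-point method for circular cone optimization. *Croatian Operational Research Review*, 10(2). doi: 10.17535/crorr.2019.0023.

[13] Kwan, M., Sauermann, L. and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 4209–4250.

[14] Lee, Y. T. and Sidford, A. (2014). Path finding methods for linear programming. *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science*, 424–433.

[15] Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. (2007). Complexity measures of sign matrices. *Combinatorica*, 27(4), 439–463.

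[16] Matoušek, J. (1992). Reporting points in halfspaces. *Computational Geometry*, 2(3), 169–186.

[17] Monteiro, R. D. C. and Tsuchiya, T. (2000). Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions. *Mathematical Programming*, 88, 61–83.

[18] Saunderson, J. (2020). Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30(1), 1033–1047.

[19] Scheiderer, C. (2021). Second-order cone representation for convex sets in the plane. arXiv:2004.04196.

[20] Shitov, Y. (2014). Sublinear extensions of polygons. arXiv:1412.0728, revised version.

[21] Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society, Providence.
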